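# Deterministic Resource Provisioning in Polynomial Time: Near-Optimal Truthful Auctions for Sparse Bundles with Polylogarithmic Supply

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work asks whether truthful cloud auctions need randomization when the resource pool is large. There are $n$ users and $t$ resource types. Each user submits at most $N$ XOR bids with private bundles and values, and no bundle takes more than a $1/\Lambda$ share of any resource. Suppose that every bundle uses at most $d$ resource types and that $\Lambda\ge(d\log(ntN)/\varepsilon)^C$, where $C$ is a large absolute constant. We design a deterministic, truthful, polynomial-time auction that obtains a $1-\varepsilon$ fraction of the optimal social welfare on every bid profile. For multi-minded users and unbounded $t$, the best earlier deterministic guarantee known to us loses a factor logarithmic in $t$. The main technique replaces random sampling with a hat guessing game among intervals of users, played by list decoding. A second, much simpler deterministic truthful auction handles bundles of any density and obtains a $1-2t/\Lambda$ fraction of the optimum when $\Lambda\ge 2t$.**

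## I. Introduction

Under dynamic provisioning, a cloud provider assembles virtual machines (VMs) from its resource pool after the bids arrive. The pool is usually far larger than any single request. It may also contain many resource types, since each kind of hardware at each site has its own capacity, while a single job uses only a few of them.

Zhang, Li and Wu [1] modeled this market as a combinatorial auction with XOR bids. They designed a deterministic primal-dual algorithm for cooperative users and converted it into a truthful auction through the decomposition of Lavi and Swamy [2]. The result is a lottery, so its incentives rely on risk neutrality and its welfare guarantee holds in expectation.

Can a provider with a large pool have exact truthfulness, polynomial running time and nearly all of the welfare, without a lottery? With explicit bids the obstacle is computational. The VCG auction reads the bids and is optimal, but it must solve an NP-hard problem. Tab. I shows that the known deterministic alternatives lose a logarithmic factor, require single-minded users, or require constant $t$.

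TABLE I
TRUTHFUL POLYNOMIAL-TIME AUCTIONS

| Auction | Deterministic | Assumptions | Welfare fraction |
|---|---|---|---|
| [1] | no | XOR bids | $1/\alpha$, with $\alpha\ge e$ |
| [2] | no | $\Lambda=\Omega(\varepsilon^{-2}\log t)$ | $1-\varepsilon$ |
| [3] | yes | $\Lambda=\Omega(\log t)$ | $\Omega(1/\log t)$ |
| [5] | yes | single-minded, $\Lambda=\Omega(\varepsilon^{-2}\log t)$ | $1-1/e-\varepsilon$ |
| [6] | yes | XOR bids, constant $t$ | $1-\varepsilon$ |
| Theorem 1 | yes | XOR bids, at most $d$ types per bundle, $\Lambda\ge(d\log(ntN)/\varepsilon)^C$ | $1-\varepsilon$ |
| Theorem 2 | yes | XOR bids, $\Lambda\ge2t$ | $1-2t/\Lambda$ |

We answer the question positively for sparse bundles. For fixed $\varepsilon$ and polylogarithmic $d$, a polylogarithmic supply suffices (Theorem 1). The auction is fully explicit and needs no random setup or advice. Its exponent $C$ is far too large for practice. For the regime studied in [1], where $t$ is between 3 and 5, Theorem 2 gives a near-optimal auction that only solves linear programs (LPs).

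The main auction works as follows. We divide the pool equally among several *desks*. Each desk solves a regularized LP without the users it might serve, and uses the solution to pace a posted-price sale. This is truthful and feasible on every input. It is nearly optimal if each desk receives a representative share of the users, which a random assignment would provide and a fixed one would not.

We therefore let intervals of users choose the assignment. Each interval picks a *key* using only the bids outside it. An interval cannot see whether its own key is bad, but it can list the keys that are bad for most other intervals. Keys are chosen so that no two intervals can each find the other's key on their list. Hence few intervals hold a bad key.

Sec. II reviews related work and Sec. III states the model and results. Sec. IV develops three building blocks, and Sec. V assembles the main auction. Sec. VI gives the simpler auction, and Sec. VII concludes.

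## II. Previous Literature

Randomized auctions for large supply are well understood. Lavi and Swamy [2] obtain a $1-\varepsilon$ fraction of the optimum, truthfully in expectation, with logarithmic supply. Price-based algorithms for random arrival order reach the same fraction [8], [9]. In the cloud setting, [1] was followed by a near-optimal randomized auction based on smoothed analysis [7].

Much less is known for deterministic auctions. Bartal, Gonen and Nisan [3] achieve a ratio logarithmic in $t$ for multi-minded users with large supply. For single-minded users, the ratio $e$ of Briest *et al.* [4] was improved to $e/(e-1)$ by Azar *et al.* [5], who also showed that a natural class of greedy algorithms cannot approach ratio 1. Greedy auctions face further barriers with multi-minded users [10]. Krysta *et al.* [6] give a truthful approximation scheme whose running time is polynomial only for constant $t$. Eliaz and Gonen [11] give a recent account of the few known deterministic techniques beyond VCG.

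Several of our ingredients are borrowed. Pricing one group from the bids of another comes from random sampling auctions [12]. Aggarwal *et al.* [13] introduced hat guessing to derandomize auctions for digital goods. Our relation between keys is a variant of Schütte's tournament property [14]. Our posted prices follow the exponential pricing of [3], [15] and the drift analysis of queueing control [16]. Theorem 2 combines fractional VCG prices [2] with the Shapley–Folkman principle that few users are fractional. Milgrom and Watt [17] use convexification to obtain near-efficient mechanisms that are asymptotically incentive compatible, whereas our incentives are exact.

## III. System Model and Preliminaries

There are users $1,\dots,n$, with $n\ge 2$, and $t$ resource types. Under dynamic provisioning, a VM bundle is described by the resources it consumes. The provider publishes a limit on bundle size. We rescale so that every resource has capacity $\Lambda$ and every bundle lies in $[0,1]^t$.

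Each user has a list of at most $N$ bids and wins at most one. Bid $b$ has a nonzero bundle $a_b\in[0,1]^t$ and a value $v_b>0$, both rational and private. A user values a resource vector $S$ at the largest $v_b$ in its list with $a_b\le S$, or at 0 if there is none. Utility is value minus payment. A bid is *$d$-sparse* if its bundle has at most $d$ nonzero coordinates. The numbers $n,t,N,d,\Lambda$ are public. Logarithms written $\log$ are to base 2.

**Definition** *A deterministic auction is* truthful *if reporting the true list maximizes each user's utility, whatever the others report.*

A *fractional allocation* is a vector $x=(x_b)\ge0$ whose entries sum to at most 1 for each user. We write
$$\|x\|=\sum_b v_b|x_b|,\qquad \mathrm{load}_k(x)=\sum_b a_{bk}x_b,$$
and $x|U$ for the restriction of $x$ to the users in $U$. Our benchmark is the LP optimum, which is at least the integer optimum:
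$$\mathrm{OPT}=\max\{\|x\| : \mathrm{load}_k(x)\le\Lambda\ \text{ for all } k\}.\tag{1}$$

A *menu* is a nondecreasing function $P:[0,1]^t\to[0,\infty]$ with $P(0)=0$.

**Lemma 1.** *Suppose each user faces a menu $P$ that does not depend on its own report. Suppose it receives a reported bid maximizing $v_b-P(a_b)$, where the empty bid is allowed, and pays the menu price. Then the auction is truthful and individually rational, however ties are broken.*

*Proof:* Any report yields some vector $S$ at price $P(S)$. A true or empty bid below $S$ has the same value and costs no more. The truthful report yields the best such bid. □

Both of our auctions have this form, so their payments are nonnegative.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1/2$. If bids are $d$-sparse and $\Lambda\ge(d\log(ntN)/\varepsilon)^C$, then there is a deterministic, truthful, individually rational auction that runs in polynomial time and always returns a feasible allocation of welfare at least $(1-\varepsilon)\mathrm{OPT}$. The polynomial does not depend on $d$ or $\varepsilon$.*

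**Theorem 2.** *If $\Lambda\ge2t$, then without any sparsity assumption there is a deterministic, truthful, individually rational, polynomial-time auction that always returns a feasible allocation of welfare at least $(1-2t/\Lambda)\mathrm{OPT}$.*

Theorem 1 uses two published tools. Put $L=\lceil10^4(d+\log(ntN))/\varepsilon\rceil$, and add users without bids so that $n$ is a power of two.

For input length $\nu$, min-entropy $\kappa\le\nu$ and error $\zeta$, there is an explicit strong extractor with output length $\kappa/2$ and seed length $O(\log\nu+\log(1/\zeta))$ [18]. A general conversion to the strong form is given in [19]. Taking $\nu=\log n$ and $\zeta=L^{-8}$ gives the following.

**Fact 1.** *There is a power of two $q$ with $L^8\le q\le L^{O(1)}$ such that, for every power of two $\Gamma\le\sqrt n$, there are polynomial-time computable functions $h_\ell:[n]\to[\Gamma]$, indexed by* seeds *$\ell\in\mathbb F_q$, with this property. For every distribution $\mu$ on $[n]$ whose atoms are at most $\Gamma^{-2}$,*
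$$\frac1q\sum_\ell\sum_{c\in[\Gamma]}\big(\mu(h_\ell^{-1}(c))-1/\Gamma\big)^+\le L^{-8}.$$

**Fact 2** ([20]). *Given at most $P$ points in $\mathbb F^2$ and numbers $A,D\ge1$ with $A^2\ge2DP$, at most $2P/A$ polynomials of degree at most $D$ pass through $A$ or more of the points. They can be listed deterministically in time polynomial in $P$ and $|\mathbb F|$.*

The count is the Johnson bound. If $m$ polynomials each keep exactly $A$ points, Cauchy–Schwarz gives $(mA)^2\le P(mA+m^2D)$.

We fix the parameters
$$\Gamma=q^{64},\quad M=q^{28},\quad \omega=q^{-29},\quad \xi=q^{-30},\quad \theta=q^{-6},$$
and choose $C$ so that $\Lambda\ge q^{300}$. If $n\le\Lambda$, every user can have its best bid for free. We therefore assume $n>\Lambda\ge q^{300}$, so that all parameters are polynomial in the input size.

## IV. Three Building Blocks

### A. A Stable Fractional Allocation

Let $\bar v$ be the largest bid value, and define the concave function
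$$F(x)=\sum_b v_b\big(x_b+L^{-2}x_b\ln(1/x_b)\big).$$
For a set $Z$ of users, consider the fractional allocations that vanish on $Z$ and have all loads at most $\Lambda_0=(1-13/L)\Lambda$. Interpolate each term of $F$ linearly between the multiples of $(nN)^{-2}$, and solve the resulting LP by a fixed deterministic algorithm that reads only the bids outside $Z$. We call the solution $x^{-Z}$ the *view* without $Z$. Interpolation changes term $b$ by at most $2v_b/(nN)^2$, so $x^{-Z}$ maximizes $F$ up to an additive $\bar v$.

Write $x^*=x^{-\emptyset}$, and call $w(U)=\|x^*|U\|$ the *weight* of $U$.

**Lemma 2.** *(a) $\|x^*\|\ge(1-14/L)\mathrm{OPT}-2\bar v$.*

*(b) For every $Z$ there are numbers $\chi_i\ge0$ with $\sum_i\chi_i\le12L^2(w(Z)+\bar v)$ such that, for all sets $U$ and all $0<\delta\le1$,*
$$\|(x^*-x^{-Z})|U\|\le\delta\,w(U)+\frac3\delta\sum_{i\in U}\chi_i .$$

The proof is in Appendix A.

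### B. The Imbalance of a Seed

A seed $\ell$ sends user $i$ to desk $h_\ell(i)$. Let $y^{\ell,c}$ be the part of a fractional allocation $y$ that goes to desk $c$. We now measure how unevenly $y$ is split.

A *cell* $g=(k,\phi_g)$, where $\phi_g$ is an integer power of two, consists of the bids with $a_{bk}>0$ and $\phi_g\le v_b/a_{bk}<2\phi_g$. Put $\mathrm{load}_g(y)=\sum_{b\in g}a_{bk}y_b$. Each bid lies in at most $d$ cells, so
$$\sum_g\phi_g\,\mathrm{load}_g(y)\le d\|y\|.\tag{2}$$
This is the only use of sparsity. With $T$ ranging over intervals of users, define
$$e_{g,c}(y,\ell)=\Big(\max_T\big[\mathrm{load}_g(y^{\ell,c}|T)-\mathrm{load}_g(y|T)/\Gamma\big]-q^{129}\Big)^+,$$
$$\Delta(y,\ell)=\sum_c\big(\|y^{\ell,c}\|-\|y\|/\Gamma\big)^++\sum_{g,c}\phi_g\,e_{g,c}(y,\ell).$$

**Lemma 3.** *For fractional allocations $y,y'$:*

*(a) $|\Delta(y,\ell)-\Delta(y',\ell)|\le4d\|y-y'\|$.*

*(b) The average of $\Delta(y,\ell)$ over all seeds is at most $4dL^{-8}\|y\|+\Gamma^2\bar v$.*

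The proof is in Appendix B.

### C. A Paced Posted-Price Sale

A *session* consists of an interval of users, a subset of them called *members*, a scale $V\ge0$, and *tokens* $\tau_{ik}\in[0,1]$ that vanish for members. The tokens forecast when resource $k$ will be needed. In Algorithm 1, purchases raise prices and tokens lower them.

**Algorithm 1** A Session

1. Set $\gamma=1+10/L$. For each $k$, set $B_k=q^{224}+\sum_i\tau_{ik}$, $\lambda_k=L^2/B_k$ and $z_k=V/(ntB_k)$.
2. Process the users $i$ of the interval in increasing order.
   - If $i$ is not a member, divide each $z_k$ by $1+\gamma\lambda_k\tau_{ik}$.
   - If $i$ is a member, offer the menu $P(S)=\sum_k z_kS_k$. As an exception, $P(S)=\infty$ if $S_k>1/n$ for some $k$ whose sales in this session already exceed $(1+12/L)B_k$. The member buys a best bid, possibly empty, under a fixed tie rule. If its bundle is $S$, multiply each $z_k$ by $1+\lambda_kS_k$.

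**Lemma 4.** *(a) A session sells at most $(1+12/L)B_k+2$ of resource $k$.*

*(b) Let $y$ be a fractional allocation to the members, supported on bids of value at most $V$. Suppose that for every $k$ and every subinterval $T$,*
$$\mathrm{load}_k(y|T)\le\sum_{i\in T}\tau_{ik}+3L^{-3}B_k.\tag{3}$$
*Then the bids bought have total value at least $\|y\|-V/n$.*

The proof is in Appendix C.

## V. A Deterministic Auction Mechanism

### A. Routing Users to Desks

In a view $x$, the *position* of user $i$ is $u_x(i)=\|x|\{1,\dots,i-1\}\|/\|x\|$, or 0 if $x=0$. Its *window* is $j=\lfloor Mu_x(i)\rfloor$ and its *offset* is $r=\lfloor u_x(i)/\omega\rfloor\bmod q$. The users with a given window and offset form a *slice*.

The *dyadic intervals* are the nodes of the complete binary tree on $1,\dots,n$. The *owner* of $i$ in view $x$ is the largest dyadic interval $I\ni i$ with $u_x(i)-u_x(\min I)\le\theta$. The users with a given owner form an interval. Every owner other than the root has a parent that carries more than a $\theta$ fraction of $\|x\|$. Hence every view has at most $Lq^6$ owners.

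Each dyadic interval $I$ will have a *key* $f_I$, a nonzero polynomial over the field $\mathbb F$ of order $q^{29}$. Identify windows with distinct elements of $\mathbb F$, and offsets with the elements of $\mathbb F_q$. A point $p\in\mathbb F^2$ has 58 coordinates over $\mathbb F_q$. Let $\psi_p$ be the polynomial over $\mathbb F_q$, of degree at most 57, with these coefficients.

A view *routes* a user $i$ with window $j$, offset $r$ and owner $I$ to desk
$$h_\ell(i),\qquad\text{where }\ \ell=\psi_{(j,f_I(j))}(r).\tag{4}$$

User $i$ is *settled* in view $x$ if both of the following hold:

- $u_x(i)$ is more than $2\xi$ away from every multiple of $\omega$;
- $|u_x(i)-u_x(\min J)-\theta|>4\xi$ for every dyadic $J\ni i$.

A settled user is routed to the same desk by every view whose positions are within $2\xi$ of those of $x$.

### B. Choosing the Keys

Algorithm 2 searches the rest of the market for keys that would split it badly. Removing $I$ shifts the positions, so the algorithm tries a fine grid of starting points for a window.

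**Algorithm 2** The Key of a Dyadic Interval $I$

1. Compute $x=x^{-I}$. For each multiple $s$ of $\xi$ in $[0,1]$ and each offset $r$, let $y_{s,r}$ be $x$ restricted to the users with $s+r\omega\le u_x(i)<s+(r+1)\omega$.
2. *Mark* a point $p\in\mathbb F^2$ if, for some $s$, at least $q/L$ offsets $r$ satisfy $\Delta(y_{s,r},\psi_p(r))>L^{-4}\omega\|x\|$.
3. If more than $2q^{31}$ points are marked, let $\mathcal L_I$ be empty. Otherwise let $\mathcal L_I$ consist of all nonzero polynomials of degree at most $4q^{10}$ that pass through at least $q^{21}$ marked points.
4. Let $\alpha$ be the first nonzero element of $\mathbb F$ that is not a root of any $f\in\mathcal L_I$. With $\mathrm{lc}$ denoting the leading coefficient, output
$$f_I(X)=\alpha\prod_{f\in\mathcal L_I}\big(X-\mathrm{lc}(f)\big).$$

By Fact 2, $\mathcal L_I$ has at most $4q^{10}$ elements and is computable in polynomial time. Its elements have at most $16q^{20}$ roots in total, so $\alpha$ exists. The key has degree at most $4q^{10}$ and depends only on the bids outside $I$.

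**Lemma 5.** *There are no dyadic intervals $I,J$, equal or distinct, with both $f_J\in\mathcal L_I$ and $f_I\in\mathcal L_J$.*

*Proof:* If $f_J\in\mathcal L_I$, then $f_I(\mathrm{lc}(f_J))=0$. If $f_I\in\mathcal L_J$, then $\mathrm{lc}(f_J)$ was chosen not to be a root of $f_I$. □

### C. The Core Auction

Let $H_c=\{i:h_\ell(i)=c\text{ for some }\ell\}$ be the set of users who could ever reach desk $c$. The desk uses the view $x^c=x^{-H_c}$.

**Algorithm 3** The Core Auction

1. Compute the key of every dyadic interval.
2. For each desk $c$ and each owner $I$ in view $x^c$, run a session $(c,I)$.
   - Its interval consists of the users whose owner in $x^c$ is $I$.
   - Its members are those among them who are settled in $x^c$ and routed to $c$ by $x^c$.
   - Its scale is $\|x^c\|$, and its tokens are $\tau_{ik}=\mathrm{load}_k(x^c|\{i\})/\Gamma$.
3. For each user $i$, let $c$ be the desk to which $x^{-\{i\}}$ routes $i$. If $i$ is a member of a session of $c$, it gets its menu and purchase from that session. Otherwise it is offered only the empty bundle.

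Members lie in $H_c$, so their tokens vanish as required.

**Lemma 6.** *On every profile, each user's menu in Algorithm 3 is independent of its own report, and every load is at most $\Lambda-q^{162}$.*

*Proof:* The desk $c$ in step 3 is determined by $x^{-\{i\}}$ and the key of an interval containing $i$. Since $i\in H_c$, the view $x^c$ ignores $i$. So does the key of the owner of $i$ in $x^c$. These determine the session, and the menu depends in addition only on the bids of earlier members.

There are at most $\Gamma Lq^6\le q^{71}$ sessions. The tokens of each desk sum to at most $\Lambda_0/\Gamma$ on each resource. By Lemma 4(a), each load is at most
$$(1+12/L)(\Lambda_0+q^{295})+2q^{71}\le(1-1/L)\Lambda+3q^{295}\le\Lambda-q^{162}.\qquad\square$$

### D. Social Welfare of the Core Auction

In this subsection and in Appendices D and E, assume $0<\bar v\le q^{-160}\mathrm{OPT}/2$. Lemma 2(a) then gives $\|x^*\|\ge(1-15/L)\mathrm{OPT}$. We measure values in units of $\|x^*\|$, so that $\|x^*\|=1$ and $\bar v\le q^{-160}$. The cell boundaries $\phi_g$ still form a geometric sequence of ratio 2.

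Positions $u(i)$, windows, slices and owners now refer to $x^*$. The users whose positions lie in a range of length $l$ have weight at most $l+\bar v$. In particular, windows weigh at most $2/M$ and slices at most $2\omega$.

A nonempty window is *clean* if:

- all its users have the same owner $I$;
- $w(I)\le q^{-5}$;
- $|u(i)-u(\min J)-\theta|>6\xi$ for each of its users $i$ and each dyadic $J\ni i$.

Each slice $\sigma$ of a clean window has a seed $\ell_\sigma$ given by (4). The slice is *good* if $\Delta(x^*|\sigma,\ell_\sigma)\le3L^{-4}\omega$. A clean window is *bad* if at least $q/L$ of its slices are not good. The next lemma says that a light interval notices almost all bad windows.

**Lemma 7.** *Let $J$ be dyadic with $w(J)\le q^{-5}$. Algorithm 2 for $J$ marks at most $2q^{31}$ points. For all but $24L^2M/q$ bad windows $j$, it marks $(j,f_I(j))$, where $I$ is the owner of window $j$.*

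The proof is in Appendix D.

**Lemma 8.** *The good slices have total weight at least $1-10/L$.*

*Proof:* We first bound the windows that are not clean. At most $Lq^6$ windows contain users with different owners. An interval $J$ that violates the third condition weighs at least $\theta/2$. There are at most $Lq^6$ such intervals, and each spoils at most two windows. All these windows together weigh at most $6Lq^6/M\le1/L$. At most $Lq^5$ dyadic intervals weigh more than $q^{-5}$, and each owns weight at most $2\theta$, for a total of at most $1/L$.

Next, let $m_I$ be the number of bad windows owned by $I$. Say that $I$ *fails* if $m_I\ge2q^{21}$. Owners that do not fail have at most $2Lq^{27}\le M/L$ bad windows in total.

Let $I$ and $J$ both fail. Then $w(J)\le q^{-5}$, because $J$ owns a clean window. If $f_I\notin\mathcal L_J$, then $J$ marks fewer than $q^{21}$ points of $f_I$. More than half of the bad windows of $I$ are then exceptions in Lemma 7. Thus, for each failing $J$,
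$$\sum_{I\text{ fails},\ f_I\notin\mathcal L_J}m_I\le48L^2M/q.$$
Let $m$ be the sum of $m_I$ over all failing $I$. By Lemma 5, every ordered pair $(I,J)$ has $f_I\notin\mathcal L_J$ or $f_J\notin\mathcal L_I$. Summing $m_Im_J$ over failing pairs gives $m^2\le2m\cdot48L^2M/q$, so $m\le M/L$.

There are therefore at most $2M/L$ bad windows, of total weight at most $4/L$. In the remaining clean windows, the slices that are not good weigh at most $(M+1)(q/L)\cdot2\omega\le4/L$. □

On good slices, each desk receives close to an equal share of $x^*$. After small deletions, the shares of most desks satisfy (3), which gives the following.

**Lemma 9.** *If $\bar v\le q^{-160}\mathrm{OPT}/2$, Algorithm 3 has welfare at least $(1-67/L)\mathrm{OPT}$.*

The proof is in Appendix E.

### E. The Complete Auction

It remains to handle users with very large values.

*Proof of Theorem 1:* Rank users by their highest bid value $v_i^{\max}$, breaking ties by index. Put $K=q^{161}$ and $K'=q^{162}$.

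For user $i$, delete the bids of the $K$ highest-ranked users other than $i$, and let $P_i$ be the menu of $i$ in Algorithm 3 on the resulting profile. Let $\pi_i$ be the $K'$-th largest of the values $v_j^{\max}$ with $j\ne i$. Offer $i$ the menu $\min(P_i,\pi_i)$. The user keeps its core purchase unless $v_i^{\max}-\pi_i$ exceeds the utility of that purchase, in which case it receives its highest bid.

By Lemmas 1 and 6, this auction is truthful and individually rational. It performs polynomially many LP solutions, list decodings and sessions, all on rationals of polynomial length.

Let $Q$ be the $K$ highest-ranked users overall. All users outside $Q$ take part in the same core auction, with $Q$ deleted. Such a user changes its purchase only if $v_i^{\max}>\pi_i$, and the change cannot lower its value. So only the $K'$ highest-ranked users can receive anything other than their outcome in that core auction. Lemma 6 leaves room for them.

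Any $K'$ users can be served together, so $\pi_i\le\mathrm{OPT}/K'$. Likewise, every bid outside $Q$ has value at most $\mathrm{OPT}/K$. Put $W=\sum_{i\in Q}v_i^{\max}$. Each $i\in Q$ receives value at least $v_i^{\max}-\pi_i$, so $Q$ receives at least $W-\mathrm{OPT}/L$.

Let $\mathrm{OPT}'\ge\mathrm{OPT}-W$ be the optimum of (1) without $Q$. If $\mathrm{OPT}'<\mathrm{OPT}/L$, then $Q$ alone receives at least $(1-2/L)\mathrm{OPT}$. Otherwise Lemma 9 applies to the remaining users, and the welfare is at least
$$W-\mathrm{OPT}/L+(1-67/L)\mathrm{OPT}'\ge(1-68/L)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.\qquad\square$$

## VI. A Simpler Auction for Linear Supply

When $\Lambda$ is large compared with $t$, it suffices to sell whole bundles at fractional VCG prices.

**Algorithm 4** The Linear-Supply Auction

1. Put $\Lambda'=\Lambda-t$. Find a basic optimal solution $x$ of (1) with all capacities $\Lambda'$.
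2. Let $W_{-i}(y)$ be the LP optimum without user $i$ and with capacity vector $y$. Offer $i$ the menu
$$P_i(S)=W_{-i}(\Lambda'\mathbf 1)-W_{-i}(\Lambda'\mathbf 1-S).$$
3. If $x$ is integral on user $i$, give $i$ its outcome in $x$. Otherwise give it any best bid under $P_i$. Charge the menu price.

*Proof of Theorem 2:* Since $\Lambda'\ge1$, the menus are well defined. Let $W=\|x\|$. Every bid $b$ of user $i$, including the empty one, satisfies
$$v_b+W_{-i}(\Lambda'\mathbf 1-a_b)\le W.$$
Equality holds when $x$ gives $b$ to $i$ integrally. So step 3 always selects a best bid, and Lemma 1 applies.

With slack variables, the LP has $n+t$ equality constraints, so a basic solution has at most $n+t$ positive variables. Each user accounts for at least one, and each fractional user for at least two. Hence at most $t$ users are fractional, and every load is at most $\Lambda'+t=\Lambda$.

Scaling an optimal solution by $1-1/\Lambda'$ shows that $P_i(S)\le W/\Lambda'$ for every $S$. A fractional user therefore receives value at least $v_i^{\max}-W/\Lambda'$. Since $W\ge(\Lambda'/\Lambda)\mathrm{OPT}$, the welfare is at least
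$$(1-t/\Lambda')W\ge(1-2t/\Lambda)\mathrm{OPT}.\qquad\square$$

For fixed $t\ge2$, a loss of order $1/\Lambda$ is unavoidable unless P = NP, even without incentives. This follows from the standard reduction for two-dimensional knapsack [21]. Take $2m$ users of value 1 with bundles $(\frac12+e_i,\frac12-e_i)$, where $|e_i|\le\frac12$, and set $\Lambda=m/2$. A set of $m$ users fits exactly when its $e_i$ sum to zero, and deciding whether such a set exists is NP-hard. Any guarantee above $1-1/(2\Lambda)$ would decide it.

## VII. Conclusion

Deterministic truthful auctions can obtain nearly optimal welfare in polynomial time under either of two conditions. The supply may be linear in the number of resource types, or it may be polynomial in the bundle sparsity and the logarithm of the market size. In both cases bundles and values are private, and the guarantee holds on every profile.

We have not proved that polylogarithmic supply suffices for dense bundles in polynomial time, since inequality (2) loses a factor $d$. Nor have we reached the logarithmic supply that suffices for randomized auctions.

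## Appendix A: Proof of Lemma 2

*Proof:* For $0\le s\le1$ we have $0\le s\ln(1/s)\le s\ln(nN)+1/(nN)$. Every fractional allocation therefore satisfies
$$\|x\|\le F(x)\le(1+1/L)\|x\|+\bar v.\tag{5}$$
Scaling an optimum of (1) shows that $F(x^*)\ge(1-13/L)\mathrm{OPT}-\bar v$, which proves (a).

For (b), let $x$ be $x^*$ with the users in $Z$ set to zero, and let $y=x^{-Z}$. Let $F_Z$ be the maximum of $F$ over the feasible set that defines $y$. Then $F_Z-F(y)\le\bar v$. By (5),
$$F_Z-F(x)\le\bar v+F(x^*|Z)\le2w(Z)+2\bar v.$$
Between $x_b$ and $y_b$, the second derivative of $s\ln s$ is at least $1/(x_b+y_b)$. The midpoint of $x$ and $y$ is feasible, so with $0/0=0$,
$$\frac1{8L^2}\sum_bv_b\frac{(x_b-y_b)^2}{x_b+y_b}\le F\Big(\frac{x+y}2\Big)-\frac{F(x)+F(y)}2\le w(Z)+\frac32\bar v.$$

Let $\chi_i$ be the sum of $v_b(x_b^*-y_b)^2/(x_b^*+y_b)$ over the bids of $i$. The users in $Z$ contribute exactly $w(Z)$, so $\sum_i\chi_i\le12L^2(w(Z)+\bar v)$.

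Finally, if $|s-s'|>\delta s$ for $s,s'\ge0$, then $s+s'\le3|s-s'|/\delta$. In all cases, therefore,
$$|s-s'|\le\delta s+\frac3\delta\cdot\frac{(s-s')^2}{s+s'}.$$
Apply this to $x_b^*$ and $y_b$, multiply by $v_b$, and sum over the bids of $U$. □

## Appendix B: Proof of Lemma 3

*Proof:* Let $z=|y-y'|$ entrywise. Replacing $y$ by $y'$ changes $e_{g,c}$ by at most $\mathrm{load}_g(z^{\ell,c})+\mathrm{load}_g(z)/\Gamma$. By (2), the second sum in $\Delta$ changes by at most $2d\|z\|$. The first changes by at most $2\|z\|$. This proves (a).

For (b), put $\zeta=L^{-8}$. If $\|y\|\le\Gamma^2\bar v$, the first sum in $\Delta$ is at most $\Gamma^2\bar v$. Otherwise Fact 1 bounds its average by $\zeta\|y\|$.

Now fix a cell with load $\lambda=\mathrm{load}_g(y)$. If $\lambda\le q^{129}$, all $e_{g,c}$ vanish. Otherwise lay the users' loads in order along a segment of length $\lambda$, and cut it into $1/\zeta$ equal pieces. Each piece defines a measure $\mu$ on users, with atoms at most 1 and mass $\zeta\lambda\ge\Gamma^2$.

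An interval $T$ covers some pieces fully and at most two partially. Hence
$$e_{g,c}\le\sum_\mu\big(\mu(h_\ell^{-1}(c))-\zeta\lambda/\Gamma\big)^++2\zeta\lambda/\Gamma.$$
By Fact 1, the average of $\sum_ce_{g,c}$ is at most $3\zeta\lambda$. Summing over cells with (2) completes the proof. □

## Appendix C: Proof of Lemma 4

*Proof:* The purchase that crosses the sales threshold adds at most 1, and all later purchases together add at most 1. This proves (a).

For (b), fix a resource and omit its index. Let $z_i$ be the price just before user $i$, and let $z_{\rm start}$ and $z_{\rm end}$ be the first and last prices. Let $s_i$ be the amount bought by $i$, and let $y_i$ be the load of $y$ on $i$. Summing the price updates gives
$$\sum_iz_is_i=\gamma\sum_i\tau_iz_{i+1}+(z_{\rm end}-z_{\rm start})/\lambda.\tag{6}$$

*Matching load to tokens.* Put $\Theta_i=\sum_{j<i}\tau_j$ and $E=3L^{-3}B$. Define a step function $z(\cdot)$ that equals $z_{i+1}$ on $[\Theta_i,\Theta_{i+1})$ and equals $z_{\rm end}$ beyond the last token.

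Process the members in order. Give member $i$ a segment of length $y_i$, starting at $\Theta_i$ or at the end of the previous segment, whichever is later. This segment ends at $\Theta_j+y_j+\dots+y_i$ for some $j\le i$. By (3), it lies in $[\Theta_i,\Theta_i+E]$.

Only tokens lower the price. So throughout the segment,
$$z(\cdot)\ge z_ie^{-\gamma\lambda(E+1)}\ge z_ie^{-8/L}\ge z_i/\gamma.$$
The segments are disjoint and $\gamma E\le1/\lambda$. Together with (6), this gives
$$\sum_iz_iy_i\le\gamma\sum_i\tau_iz_{i+1}+\gamma Ez_{\rm end}\le\sum_iz_is_i+\frac{z_{\rm start}}\lambda\le\sum_iz_is_i+\frac V{nt}.\tag{7}$$

*Barred bids.* Once sales exceed $(1+12/L)B$, the price is at least
$$z_{\rm start}\exp\big(\lambda B[(1-\lambda)(1+12/L)-\gamma]\big)\ge z_{\rm start}e^L.$$
Since $B\le2n$, a bid barred by this resource has linear price at least $Ve^L/(2n^3t)\ge V$.

It follows that each member's utility is nonnegative, and is at least the value minus the linear price of each of its bids in the support of $y$, barred or not. Average these inequalities with weights $y_b$ and sum over members. Applying (7) to each of the $t$ resources proves (b). □

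## Appendix D: Proof of Lemma 7

*Proof:* Write $x'=x^{-J}$, $V'=\|x'\|$ and $u'=u_{x'}$. Lemma 2(b) gives $\sum_i\chi_i\le24L^2q^{-5}$. With $\delta=q^{-2}$, it also gives $|V'-1|\le2\delta$. Note that $\delta/M=\xi$.

*The number of marks.* Each $y_{s,r}$ has value at most $2\omega V'$. By Lemma 3(b), its average imbalance is at most $9L^{-7}\omega V'$. So at most $9q/L^3$ seeds exceed the threshold in step 2 of Algorithm 2.

For fixed $s$, apply Fact 2 over $\mathbb F_q$ to the resulting pairs $(r,\ell)$, with $P=9q^2/L^3$, $A=q/L$ and $D=57$. It shows that $s$ marks at most $q$ points. There are $q^{30}+1$ values of $s$, which proves the first claim.

*Windows that change little.* Call a window $W$ *distorted* if $\sum_{i\in W}\chi_i>\delta^2/M$. There are at most $24L^2M/q$ distorted windows. Let $W$ be a bad window that is not distorted, with index $j$, owner $I$ and first user $i_0$. Lemma 2(b) gives $\|(x^*-x')|W\|\le5\xi$.

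Let $i$ be a user of $W$ or the first user after $W$. The values of $x^*$ and $x'$ on $[i_0,i)$ differ by at most $5\xi$, and the former is at most $2/M$. Thus
$$\big|(u'(i)-u'(i_0))-(u(i)-u(i_0))\big|\le\frac{5\xi+4\xi}{1-2\delta}\le10\xi.$$
Let $s$ be the largest multiple of $\xi$ that is at most $u'(i_0)$. Since $0\le u(i_0)-j/M\le\bar v$,
$$\big|(u'(i)-s)-(u(i)-j/M)\big|\le11\xi.\tag{8}$$

Compare the slice $\sigma$ of $W$ at offset $r$ with the set $\sigma'$ of users defining $y_{s,r}$. By (8), a user in $\sigma\setminus\sigma'$ has $u$-position within $11\xi$ of an end of the range of $\sigma$. Similarly, a user in $\sigma'\setminus\sigma$ has $u'$-position within $11\xi$ of an end of the range of $\sigma'$. For users outside $W$, this uses the monotonicity of $u'$ and (8) at the two ends of $W$.

Each of these two differences has value at most $24\xi$ in its own view. Therefore
$$\big\|(x^*|\sigma)-y_{s,r}\big\|\le53\xi.$$
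By Lemma 3(a), the two imbalances differ by at most $212d\xi\le L^{-4}\omega$. If $\sigma$ is not good, then
$$\Delta(y_{s,r},\ell_\sigma)>2L^{-4}\omega\ge L^{-4}\omega V'.$$
This holds for at least $q/L$ offsets, so $(j,f_I(j))$ is marked. □

## Appendix E: Proof of Lemma 9

*Proof:* Call the view $x^{-Z}$ *accurate* if $w(Z)\le qL/\Gamma$. For such a view, Lemma 2(b) with $\delta=q^{-31}$ gives $\|x^*-x^{-Z}\|\le\xi/2$. Its positions are therefore within $\xi$ of those of $x^*$.

Every view $x^{-\{i\}}$ is accurate. Call desk $c$ accurate if $x^c$ is. Since $\sum_cw(H_c)\le q$, at most $\Gamma/L$ desks are inaccurate.

A member $i$ of an accurate desk $c$ is settled in $x^c$, so $x^{-\{i\}}$ also routes it to $c$. Hence every purchase made at an accurate desk is carried out in step 3 of Algorithm 3. It remains to find allocations to which Lemma 4(b) applies.

*Construction.* For each good slice $\sigma$ and accurate desk $c$, start with $y_{\sigma,c}=(x^*|\sigma)^{\ell_\sigma,c}$. There are at most $2q^{29}$ slices, so the imbalances of the good slices sum to at most $6L^{-4}$. By the first term of $\Delta$, omitting the inaccurate desks loses at most $1/L+6L^{-4}\le2/L$.

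We make three further deletions.

1. Delete the users whose position is within $3\xi$ of a multiple of $\omega$. This loses at most $(q^{29}+1)\cdot7\xi\le1/L$.
2. Delete the bids of value at most $1/(nL)$. This loses at most $1/L$.
3. For each pair $(\sigma,c)$ and cell $g$, put
$$\lambda_g=\mathrm{load}_g(x^*|\sigma),\qquad \eta_g=e_{g,c}(x^*|\sigma,\ell_\sigma)+\mathrm{load}_g\big((x^*-x^c)^+|\sigma\big)/\Gamma.$$
If $\lambda_g>\Gamma q^{129}$ and $\eta_g>L^{-3}\lambda_g/\Gamma$, delete the bids of $g$ from $y_{\sigma,c}$.

A cell deleted in the third step has load at most $\lambda_g/\Gamma+q^{129}+\eta_g\le3L^3\eta_g$ in $y_{\sigma,c}$. Its value is at most $6L^3\phi_g\eta_g$. Summing over $g$, $c$ and $\sigma$, and using (2), the loss is at most
$$6L^3(6L^{-4}+d\xi)\le37/L.$$
By Lemma 8, the surviving allocations have total value at least $1-51/L$.

*Verifying (3).* Fix a session $(c,I)$ of an accurate desk. Let $y$ be the sum of the surviving $y_{\sigma,c}$ over the good slices owned by $I$. These slices lie in clean windows, so all their users also have owner $I$ in $x^c$ and lie in the session's interval. By cleanness and the first deletion, every user in the support of $y$ is a member. All bid values are at most $\|x^c\|$.

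Fix a resource $k$ and a subinterval $T$. Bids with $a_{bk}\le1/n$ contribute at most 1 to $\mathrm{load}_k(y|T)$. The other surviving bids have $1/(nL)\le v_b/a_{bk}\le n$, so they occupy at most $L$ cells of resource $k$.

Consider such a cell $g$ that was not deleted for $(\sigma,c)$. If $\lambda_g\le\Gamma q^{129}=q^{193}$, it contributes at most $q^{193}$. Otherwise $\eta_g\le L^{-3}\lambda_g/\Gamma$, which implies $\lambda_g\le2\,\mathrm{load}_g(x^c|\sigma)$. Then
$$\begin{aligned}\mathrm{load}_g(y_{\sigma,c}|T)&\le\frac{\mathrm{load}_g(x^c|\sigma\cap T)}\Gamma+q^{129}+\eta_g\\&\le\frac{\mathrm{load}_g(x^c|\sigma\cap T)}\Gamma+q^{129}+2L^{-3}\,\frac{\mathrm{load}_g(x^c|\sigma)}\Gamma.\end{aligned}$$
Summing over slices and cells gives
$$\mathrm{load}_k(y|T)\le\sum_{i\in T}\tau_{ik}+2L^{-3}B_k+2Lq^{222}+1\le\sum_{i\in T}\tau_{ik}+3L^{-3}B_k,$$
because $B_k\ge q^{224}$.

Lemma 4(b) now applies to every session of an accurate desk. There are at most $q^{71}$ sessions, and each loses at most $2/n$, for a total of at most $1/L$. The welfare is therefore at least $(1-52/L)\|x^*\|\ge(1-67/L)\mathrm{OPT}$. □

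## References

[1] L. Zhang, Z. Li, and C. Wu, "Dynamic Resource Provisioning in Cloud Computing: A Randomized Auction Approach," in *Proc. of IEEE INFOCOM*, 2014.

[2] R. Lavi and C. Swamy, "Truthful and Near-Optimal Mechanism Design via Linear Programming," *Journal of the ACM*, vol. 58, no. 6, 2011.

[3] Y. Bartal, R. Gonen, and N. Nisan, "Incentive Compatible Multi Unit Combinatorial Auctions," in *Proc. of TARK*, 2003.

[4] P. Briest, P. Krysta, and B. Vöcking, "Approximation Techniques for Utilitarian Mechanism Design," in *Proc. of ACM STOC*, 2005.

[5] Y. Azar, I. Gamzu, and S. Gutner, "Truthful Unsplittable Flow for Large Capacity Networks," in *Proc. of ACM SPAA*, 2007.

[6] P. Krysta, O. Telelis, and C. Ventre, "Mechanisms for Multi-unit Combinatorial Auctions with a Few Distinct Goods," *Journal of Artificial Intelligence Research*, vol. 53, pp. 721–744, 2015.

[7] X. Zhang, C. Wu, Z. Li, and F. C. M. Lau, "A Truthful (1−ε)-Optimal Mechanism for On-Demand Cloud Resource Provisioning," in *Proc. of IEEE INFOCOM*, 2015.

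[8] S. Agrawal and N. R. Devanur, "Fast Algorithms for Online Stochastic Convex Programming," in *Proc. of ACM-SIAM SODA*, 2015.

[9] A. Gupta and M. Molinaro, "How the Experts Algorithm Can Help Solve LPs Online," *Mathematics of Operations Research*, vol. 41, no. 4, 2016.

[10] A. Borodin and B. Lucier, "On the Limitations of Greedy Mechanism Design for Truthful Combinatorial Auctions," in *Proc. of ICALP*, 2010.

[11] L. Eliaz and R. Gonen, "One Agent Short of Truthful: Near-Optimal Multi-Minded Combinatorial Auctions Beyond VCG," arXiv:2612.35962, 2026.

[12] A. V. Goldberg, J. D. Hartline, and A. Wright, "Competitive Auctions and Digital Goods," in *Proc. of ACM-SIAM SODA*, 2001.

[13] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan, "Derandomization of Auctions," in *Proc. of ACM STOC*, 2005.

[14] P. Erdős, "On a Problem in Graph Theory," *The Mathematical Gazette*, vol. 47, pp. 220–223, 1963.

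[15] B. Awerbuch, Y. Azar, and A. Meyerson, "Reducing Truth-Telling Online Mechanisms to Online Optimization," in *Proc. of ACM STOC*, 2003.

[16] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[17] P. Milgrom and M. Watt, "A Walrasian Mechanism with Markups for Nonconvex Markets," *Review of Economic Studies*, 2025.

[18] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes," *Journal of the ACM*, vol. 56, no. 4, 2009.

[19] O. Reingold, R. Shaltiel, and A. Wigderson, "Extracting Randomness via Repeated Condensing," *SIAM Journal on Computing*, vol. 35, no. 5, 2006.

[20] V. Guruswami and M. Sudan, "Improved Decoding of Reed–Solomon and Algebraic-Geometry Codes," *IEEE Transactions on Information Theory*, vol. 45, no. 6, 1999.

[21] H. Kellerer, U. Pferschy, and D. Pisinger, *Knapsack Problems*. Springer, 2004.
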